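\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Preconditioning in Sparse Linear Regression\\ with a Sparse Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

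\begin{document}
\maketitle

\begin{abstract}
We consider sparse linear regression with covariates drawn from $N(0,\Sigma)$, where the $n\times n$ matrix $\Sigma$ has at most $d$ nonzero entries per row. Kelner, Koehler, Meka and Rohatgi showed that the Lasso then recovers a $k$-sparse signal from few samples, regardless of the condition number $\kappa$, if it is run with $d^{O(k)}$ different random preconditioners. The designs known to resist preconditioning have dense covariance, so it remained possible that one preconditioner always suffices.

We show that exponentially many are necessary, and we determine what can be done with fewer. One explicit preconditioner always succeeds with $O(dk\sqrt\kappa\log n)$ samples. Our main result is a lower bound matching this up to the logarithm. For an absolute constant $d$ and any $\kappa$ up to a fixed power of $n$, we construct a covariance and a distribution over $k$-sparse signals on which every preconditioner, with any number of columns, succeeds with probability $e^{-\Omega(k)}$ unless it receives $\Omega(k\sqrt\kappa)$ samples. In particular, $n^{\Omega(1)}$ samples are needed for $3$-sparse signals, although each covariate is independent of all but $O(1)$ others. The covariance is built from a product of two expander codes and an indefinite quadratic form, and it is spectrally far from every moving average.
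\end{abstract}

\section{Introduction}

In noiseless \emph{sparse linear regression with Gaussian random design}, we observe $m$ independent samples
\[
Y_i=\ip{w^*}{X_i},\qquad X_i\sim N(0,\Sigma),
\]
and must recover the $k$-sparse vector $w^*\in\RR^n$. Exhaustive search succeeds with $O(k\log n)$ samples for every positive definite $\Sigma$. The standard guarantee for the Lasso asks for $O(\kappa k\log n)$ samples, where $\kappa$ is the condition number of $\Sigma$ \cite{RWY10}.

Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} asked when a change of basis can remove this dependence on $\kappa$, and studied two kinds of structure. For a sparse \emph{precision} matrix $\Sigma^{-1}$, they proved upper and lower bounds in terms of treewidth. For a sparse \emph{covariance} matrix, they gave an algorithm with running time exponential in $k$, and no lower bound. This paper supplies the lower bound.

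\subsection{Preconditioned Lasso}

Let $X\in\RR^{m\times n}$ have rows $X_1,\dots,X_m$.

\begin{definition}[\cite{KKMR21}]
A \emph{preconditioner} is a real matrix $S$ with $n$ rows and any finite number of columns. We say that $S$ \emph{recovers} $w$ if $w$ is the unique solution of
\begin{equation}\label{eq:bp}
\min\{\|S^Tv\|_1:\ Xv=Xw\}.
\end{equation}
We write $p_m(S,w)$ for the probability of this event over $X$. It is nondecreasing in $m$.
\end{definition}

If $w$ is the unique minimizer of the Lasso objective $\|Xv-Xw\|_2^2+\lambda\|S^Tv\|_1$ for some $\lambda>0$, then it is the unique solution of \eqref{eq:bp}. So lower bounds against \eqref{eq:bp} hold for every tuning parameter.

\subsection{A motivating example: moving averages}

Call a matrix \emph{$d$-sparse} if each row has at most $d$ nonzero entries. The usual source of sparse covariances is a moving average. For example, let the covariates be $Z_1,Z_2-Z_1,\dots,Z_n-Z_{n-1}$, where the $Z_i$ are independent standard Gaussians. Then $\Sigma=BB^T$ for a bidiagonal matrix $B$, and $\kappa=\Theta(n^2)$. The preconditioner $S=B$ makes the covariates isotropic and at most doubles the sparsity of the signal. Hence $O(k\log n)$ samples suffice.

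For a general $d$-sparse covariance, \cite[Appendix D]{KKMR21} uses site percolation. Each covariate is kept with probability about $1/d$. The survivors split into small independent blocks, which are whitened separately. This works when the whole support of the signal survives, so it has to be repeated $d^{O(k)}$ times. In view of the example, the repetition looks as if it might be avoidable.

\begin{question}\label{q}
Does every sparse covariance admit one preconditioner, or a short list of them, that recovers all $k$-sparse signals from $\mathrm{poly}(d,k,\log n)$ samples?
\end{question}

\subsection{Main Results}

Throughout, $c$ and $C$ denote positive absolute constants.

\paragraph{Two ways to precondition.} We first record two simple upper bounds. The second is the algorithm of \cite{KKMR21}, with an analysis that applies for every $k$.

\begin{proposition}\label{prop:upper}
Let $\Sigma$ be $d$-sparse and positive definite, with extreme eigenvalues $\alpha\le\beta$ and $\kappa=\beta/\alpha$.
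\begin{enumerate}
\item[(a)] If $m\ge Cdk\sqrt\kappa\log n$, then with probability at least $1-Ce^{-cm}$ the preconditioner $S=\Sigma+\sqrt{\alpha\beta}\,I$ recovers every $k$-sparse signal.
\item[(b)] If $m\ge Ck\log n$, there is a random preconditioner that recovers each $k$-sparse signal with probability at least $\frac14(2d)^{-k}$.
\end{enumerate}
\end{proposition}

\paragraph{Failure of preconditioning.} Our main theorem shows that for constant $d$ one must pay one of these two prices: either $k\sqrt\kappa$ samples, or a success probability exponentially small in $k$.

\begin{theorem}\label{thm:main}
There are absolute constants $d_0,C,c>0$ such that for all $n$ and $C\le\kappa\le n^c$ there is a $d_0$-sparse positive definite $\Sigma\in\RR^{n\times n}$, with condition number at most $\kappa$, that has the following property. For every $3\le k\le n/\sqrt\kappa$ there is a distribution $\mathcal D$ on $k$-sparse vectors such that, for every preconditioner $S$ and every $m\le ck\sqrt\kappa$,
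\[
\Pr_{w\sim\mathcal D}\Big[p_m(S,w)>2e^{-ck\sqrt\kappa}\Big]\le e^{-ck}.
\]
\end{theorem}

With $k=3$ and $\kappa=n^c$, every preconditioner needs $n^{\Omega(1)}$ samples for some $3$-sparse signal. For larger $k$, the theorem gives $\EE_{w\sim\mathcal D}\,p_m(S,w)\le3e^{-ck}$. A union bound then answers Question~\ref{q} in the negative.

\begin{corollary}\label{cor:list}
Let $\Sigma,k,m$ be as in Theorem~\ref{thm:main}. For any list of $M$ preconditioners, possibly random but independent of the samples, there is a $k$-sparse signal which is recovered by some member of the list with probability at most $3Me^{-ck}$.
\end{corollary}

So on this design, $e^{ck/2}$ preconditioners are no better than one, up to a factor $O(\log n)$ in the sample size, while $e^{Ck}$ preconditioners remove the dependence on $\kappa$ entirely.

\paragraph{Distance from moving averages.} The construction also has a purely linear-algebraic consequence.

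\begin{corollary}\label{cor:factor}
Let $\Sigma$ be the matrix of Theorem~\ref{thm:main}. If $\Sigma\preceq BB^T\preceq\lambda\Sigma$ and every column of $B$ has at most $\tau$ nonzero entries, then $\lambda\tau\ge c\sqrt\kappa$.
\end{corollary}

The dependence on $\kappa$ is optimal: a multiple of $\Sigma+\sqrt{\alpha\beta}\,I$ achieves $\tau=d_0$ and $\lambda=\sqrt\kappa$.

\begin{remark}
Like the lower bounds of \cite{KKMR21,KKMR22}, Theorem~\ref{thm:main} concerns exact recovery, by preconditioners that may depend arbitrarily on $\Sigma$ but not on the regression samples. The samples may be used to choose from a list. We have not optimized the constants: $d_0$ is large and $c$ is small.
\end{remark}

\section{Overview of Techniques}

\paragraph{Why three scales are needed.} The hard instances of \cite{KKMR21} have two scales. Their covariance is close to a multiple of the projection onto a subspace with no sparse vectors, so it is dense. Two scales cannot work for a sparse covariance: if every eigenvalue is within a constant factor of $\alpha$ or of $\beta$, then $\Sigma+\sqrt{\alpha\beta}\,I$ makes the problem well-conditioned. We use three scales of variance, $1$, $\epsilon$ and $\epsilon^2$, where $\kappa\approx\epsilon^{-2}$.
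\begin{enumerate}
\item Coordinate vectors have variance $O(1)$.
\item A subspace $\cZ$ of dimension $\Omega(n)$ has variance about $\epsilon$.
\item Certain sparse vectors, the \emph{relations}, have variance $O(\epsilon^2)$.
\end{enumerate}
We arrange that any vector which correlates with $\cZ$ and is nearly orthogonal to the relations is dense. A useful penalty $\|S^Tv\|_1$ has to control $\cZ$, so $S$ needs columns that correlate with $\cZ$. Those columns then overcharge either the relations or the coordinate vectors, and both are sparse signals.

\paragraph{An indefinite form.} The difficulty is to give $\cZ$ more variance than the relations while keeping $\Sigma$ sparse. Adding squares of sparse linear forms cannot do it, by the density property just described. We instead use a sparse \emph{indefinite} quadratic form. On the solution space of a sparse linear system, this form equals the squared norm of the component in $\cZ$. Its negative directions are absorbed by the other two scales.

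\paragraph{Exponentially small success probability.} Our signal is a random combination of $\Theta(k)$ sparse \emph{tests}, which come from the coordinates and the relations. We reveal the tests one at a time and track the columns of $S$ that are orthogonal to all tests so far. With constant probability, the next test is among the most expensive ones for those columns, so a Chernoff bound makes the penalty of the signal large. The columns left at the end are cheap on all but a small constant fraction of the tests. We therefore need the density property to survive the erasure of a constant fraction of the tests, which is the main combinatorial step.

\paragraph{Organization.} Sections~\ref{sec:related} and~\ref{sec:prelim} cover related work and preliminaries, and Section~\ref{sec:upper} proves Proposition~\ref{prop:upper}. Section~\ref{sec:framework} gives a general criterion for hardness. Sections~\ref{sec:construction} and~\ref{sec:erasures} build the covariance and prove the density property. Section~\ref{sec:final} completes the proofs.

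\section{Further Related Work}\label{sec:related}

\paragraph{Lower bounds against preconditioning.} The closest works are \cite{KKMR21} and its sequel \cite{KKMR22}. The first finds, for each preconditioner, a hard signal of logarithmic or polylogarithmic sparsity. The second gives one signal distribution on which invertible preconditioners, and polynomial-size lists of them, fail with probability $1-o(1)$. It also shows that rectangular preconditioners of bounded size fail with probability $1/2-o(1)$. We take two ideas from these papers: using sparse low-variance vectors to force the columns of $S$ to be dense \cite{KKMR21}, and using robustness to erasures to obtain a hard distribution \cite{KKMR22}.

Theorem~\ref{thm:main} differs in having a sparse covariance, allowing constant sparsity, and giving exponentially small success probability for preconditioners of any size. On the other hand, their expander designs require $\Omega(n)$ samples at polylogarithmic sparsity, where we obtain $n^{\Omega(1)}$.

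\paragraph{Other algorithms and hardness results.} Ill-conditioned designs are tractable when $\Sigma$ has few outlying eigenvalues \cite{KKMR23}, and when the support of the signal is uniformly random \cite{CMS25}. Our supports are correlated with $\Sigma$. Conditional hardness results appear in \cite{BDT24,GVV24,LMW26}. They do not address sparse covariances.

\paragraph{Product codes and sparse factorizations.} Our linear system is a variant of the hypergraph product of Tillich and Z\'emor \cite{TZ14}. Passing to a representative of minimum weight is standard for such complexes \cite{LTZ15}. We combine this with $\ell_1$ estimates for expanders, as in \cite{BGIKS08}, and an iteration over growing sets, in the spirit of \cite{GLW08}. Sums of sparse squares are studied under the name \emph{factor width} \cite{BCPT05}, and the gap between such cones and the positive semidefinite cone is studied in \cite{BDMS20,SP21}. In Corollary~\ref{cor:factor} the matrix to be approximated is itself sparse.

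\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $\|v\|_\Sigma^2=v^T\Sigma v$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\ip\cdot\cdot$ are entrywise, and $\|\cdot\|_{\rm op}$ is the operator norm. Let $\|x\|_{(\tau)}$ be the sum of the $\tau$ largest absolute values of entries of $x$. The remaining entries are at most $\|x\|_1/\tau$ in absolute value, so
\begin{equation}\label{eq:tail}
\|x\|_2\le\|x\|_{(\tau)}+\tau^{-1/2}\|x\|_1 .
\end{equation}

\paragraph{Gaussian matrices.} We use two standard results.

\begin{theorem}[{\cite[Theorem 1]{RWY10}}]\label{thm:rwy}
Let $G$ have $m$ independent rows drawn from $N(0,\Xi)$, where $\Xi\in\RR^{n\times n}$ has diagonal entries at most $1$. With probability at least $1-Ce^{-cm}$, every $v$ satisfies
$\|Gv\|_2\ge\frac14\sqrt m\,\|v\|_\Xi-9\sqrt{\log n}\,\|v\|_1$.
\end{theorem}

\begin{theorem}[Gordon's inequality \cite{Gor85}, with Gaussian concentration]\label{thm:gordon}
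Let $T$ be a compact subset of the unit ball of $\RR^r$. Let $g\in\RR^r$ and $G\in\RR^{m\times r}$ have independent standard Gaussian entries. With probability at least $1-e^{-m/2}$,
\[
\min_{\|u\|_2=1}\max_{x\in T}\ip u{Gx}\ \ge\ \EE\max_{x\in T}\ip gx-2\sqrt m .
\]
\end{theorem}

\paragraph{Expanders.} Fix $D=1000$. For a $0/1$ matrix $B$, let $\Gamma_B(i)$ be the support of column $i$, and let $\Gamma_B(I)=\bigcup_{i\in I}\Gamma_B(i)$.

\begin{lemma}\label{lem:expander}
There is a constant $\zeta>0$ such that for all large $N$ there is a matrix $A\in\{0,1\}^{N\times2N}$, with $D$ ones per column and $2D$ per row, that satisfies:
\begin{enumerate}
\item[(a)] $AA^T\succeq I$.
\item[(b)] For $B\in\{A,A^T\}$, with $D_B$ ones per column, $|\Gamma_B(I)|\ge(D_B-2)|I|$ whenever $|I|\le\zeta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $A$ uniformly with the given row and column sums. By \cite[Theorem 4]{BDH18}, with probability $1-o(1)$ it has rank $N$ and its smallest nonzero singular value is at least $\sqrt{2D-1}-\sqrt{D-1}-o(1)$. This gives (a).

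For (b), work in the configuration model, which is simple with probability bounded away from zero. Expose the edges leaving a fixed set of size $j\le N/2$ one at a time. Each lands on a previously hit vertex with probability at most $4Dj/N$. So at least $2j$ of them do so with probability at most $2^{2Dj}(4Dj/N)^{2j}$. A union bound over the at most $(2eN/j)^j$ sets on each side gives $(Cj/N)^j$. For small $\zeta$, the sum over $1\le j\le\zeta N$ is $o(1)$.
\end{proof}

\section{Algorithms for Sparse Covariance Matrices}\label{sec:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For symmetric invertible $S$, program \eqref{eq:bp} is ordinary basis pursuit with signal $Sw$ and covariance $\Xi=S^{-1}\Sigma S^{-1}$. Let $T=\supp(Sw)$. If recovery fails, then $XS^{-1}$ has a nonzero kernel vector in the cone $\|v\|_1\le2\|v_T\|_1$. Suppose that $\Xi_{ii}\le1$ for all $i$, and that $\|v\|_1^2\le q\|v\|_\Xi^2$ on this cone. Then the event in Theorem~\ref{thm:rwy} excludes such a vector once $m\ge Cq\log n$.

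(a) An eigenvalue $\lambda$ of $\Sigma$ gives the eigenvalue $(\sqrt\lambda+\sqrt{\alpha\beta/\lambda})^{-2}$ of $\Xi$, which lies between $1/(4\beta)$ and $1/(4\sqrt{\alpha\beta})$. After rescaling $S$, we have $\kappa^{-1/2}I\preceq\Xi\preceq I$. Since $|T|\le dk$, we may take $q=4dk\sqrt\kappa$.

(b) Let $U$ contain each coordinate independently with probability $1/(2d)$. Take $S=\Sigma_{UU}^{1/2}\oplus\omega I$, where $\omega=8\sqrt{k\beta}$. Condition on $\supp(w)\subseteq U$, which has probability at least $(2d)^{-k}$. Then $T$ lies in those components of the graph of $\Sigma_{UU}$ that meet $\supp(w)$. Counting paths that leave $\supp(w)$ and do not return, these components have expected total size at most $k\sum_{j\ge0}d^j(2d)^{-j}=2k$. So $|T|\le4k$ with probability at least $1/2$. In that case, on the cone,
\[
\|v\|_\Xi\ge\|v_U\|_2-\frac{\sqrt\beta}{\omega}\|v\|_1\ge\frac{\|v\|_1}{4\sqrt k}-\frac{\|v\|_1}{8\sqrt k}.
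\]
We may take $q=64k$, and recovery succeeds with probability at least $1/2$ when $C$ is large.
\end{proof}

\section{Lower Bounds from Hard Test Families}\label{sec:framework}

In this section we isolate a property of $\Sigma$ that defeats every preconditioner.

\begin{definition}\label{def:hard}
Let $\epsilon>0$ and $K\ge1$. A finite set $\Phi$ of nonzero vectors in $\RR^n$, called \emph{tests}, is \emph{$(\epsilon,K)$-hard} for $\Sigma$ if the following hold.
\begin{enumerate}
\item[(H1)] $\|\sum_{\varphi\in\Phi}\xi_\varphi\varphi\|_\Sigma\le K\|\xi\|_2$ for all $\xi\in\RR^\Phi$.
\item[(H2)] For every $\Psi\subseteq\Phi$ with $|\Psi|\le|\Phi|/K$, there is a subspace $E$ of dimension at least $|\Phi|/K$ such that
\[
|\ip sz|\le K\sqrt\epsilon\,\|z\|_\Sigma\sum_{\varphi\in\Phi\setminus\Psi}|\ip s\varphi|\qquad\text{for all } s\in\RR^n,\ z\in E .
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:framework}
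Let $\Phi$ be $(\epsilon,K)$-hard for $\Sigma\succ0$, and put $c_K=2^{-26}K^{-8}$. Suppose that $\epsilon\le c_K$ and $1\le\ell\le\epsilon|\Phi|$. Draw $\varphi_1,\dots,\varphi_\ell$ uniformly from $\Phi$ without replacement. Draw $\xi_1,\dots,\xi_\ell$ independently and uniformly from $[-2,-1]\cup[1,2]$, and set $w=\sum_t\xi_t\varphi_t$. Then for every preconditioner $S$ and every $m\le c_K\ell/\epsilon$,
\[
\Pr_w\big[p_m(S,w)>2e^{-c_K\ell/\epsilon}\big]\le e^{-\ell/(16K)} .
\]
\end{theorem}

We will show that the penalty of $w$ is large, and then find a cheaper vector with the same responses. The second step uses the following lemma.

\begin{lemma}\label{lem:interpolate}
Let $F$ be a seminorm on $\RR^r$, let $g$ and $G$ be as in Theorem~\ref{thm:gordon}, and let $1\le m\le2^{-12}r$. With probability at least $1-e^{-m/2}$, every $u\in\RR^m$ equals $Gx$ for some $x$ with $F(x)\le128\,\|u\|_2\,\EE F(g)/r$.
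\end{lemma}

\begin{proof}
Let $T=\{x:\|x\|_2\le1,\ F(x)\le4\EE F(g)/\sqrt r\}$. With probability at least $1/2$, we have $F(g)\le4\EE F(g)$ and $\sqrt r/2\le\|g\|_2\le2\sqrt r$. In that case $g/(2\sqrt r)\in T$. Hence $\EE\max_{x\in T}\ip gx\ge\sqrt r/16$. By Theorem~\ref{thm:gordon}, with the stated probability the convex set $GT$ contains the ball of radius $\sqrt r/32$. Rescaling gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
By monotonicity we may take $m=\lfloor4c_K\ell/\epsilon\rfloor\ge2c_K\ell/\epsilon$. Let $s_j$ denote the columns of $S$. For $0\le t\le\ell$, define
\[
J_t=\{j:\ip{s_j}{\varphi_1}=\dots=\ip{s_j}{\varphi_t}=0\},\qquad f_t(v)=\sum_{j\in J_t}|\ip{s_j}v| .
\]
Thus $f_0(v)=\|S^Tv\|_1$. Let $q_t$ be the $\lceil|\Phi|/K\rceil$-th largest of the values $f_t(\varphi)$, $\varphi\in\Phi$. Then $q_0\ge\dots\ge q_\ell$. Write $q=q_\ell$.

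\paragraph{The signal is expensive.} Call $t$ \emph{heavy} if $f_{t-1}(\varphi_t)\ge q_{t-1}$. Given $\varphi_1,\dots,\varphi_{t-1}$, this has probability at least $1/K$. Indeed, it is certain if $q_{t-1}=0$. Otherwise at least $|\Phi|/K$ tests qualify, and none has been drawn yet, since $f_{t-1}$ vanishes on the drawn tests.

Now fix all the $\varphi_t$, and write $f_0(w)=\sum_tF_t$, where $F_t=\sum_{j\in J_{t-1}\setminus J_t}|\ip{s_j}w|$. The term $F_t$ depends only on $\xi_t,\dots,\xi_\ell$. By the triangle inequality, its average over the two signs of $\xi_t$ is at least $|\xi_t|f_{t-1}(\varphi_t)\ge f_{t-1}(\varphi_t)$. So if we reveal the coefficients in the order $\xi_\ell,\dots,\xi_1$, each event $F_t\ge f_{t-1}(\varphi_t)$ has conditional probability at least $1/2$.

It follows that the number of $t$ with $F_t\ge q$ stochastically dominates $\mathrm{Bin}(\ell,1/(2K))$. By the Chernoff bound, with probability at least $1-e^{-\ell/(16K)}$,
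\begin{equation}\label{eq:expensive}
f_0(w)\ge\frac{\ell q}{4K}.
\end{equation}
Also, almost surely $w\ne0$ and $\ip{s_j}w\ne0$ for all $j\notin J_\ell$. Fix an outcome with these properties. It remains to show that $p_m(S,w)\le2e^{-m/2}$.

\paragraph{A competitor.} Let $y=\sum_{j\notin J_\ell}\sign(\ip{s_j}w)s_j$. For any $v$ and all sufficiently small $\theta>0$,
\begin{equation}\label{eq:derivative}
f_0\big(w+\theta(v-w)\big)=f_0(w)+\theta\big(\ip yv+f_\ell(v)-f_0(w)\big).
\end{equation}
The set $\Psi=\{\varphi:f_\ell(\varphi)>q\}$ has size at most $|\Phi|/K$. Let $E$ be the subspace given by (H2), and let $r$ be the dimension of $E\cap\{y,w\}^\perp$. Since $|\Phi|\ge1/\epsilon\ge4K$, we have $r\ge|\Phi|/(2K)$. Let the columns of $V\in\RR^{n\times r}$ be a basis of this intersection with $V^T\Sigma V=I$. Then $XV$ is a standard Gaussian matrix, and (H2) gives
\[
\EE f_\ell(Vg)\le\sum_{j\in J_\ell}\|V^Ts_j\|_2\le K\sqrt\epsilon\sum_{\varphi\notin\Psi}f_\ell(\varphi)\le2K^2\sqrt\epsilon\,qr .
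\]
By (H1), $\|w\|_\Sigma\le2K\sqrt\ell$. Hence $\|Xw\|_2\le4K\sqrt{m\ell}$ with probability at least $1-e^{-m/2}$. We also have $m\le4c_K|\Phi|\le2^{-12}r$, so Lemma~\ref{lem:interpolate} applies to $F(x)=f_\ell(Vx)$ and $G=XV$. With probability at least $1-2e^{-m/2}$, there is therefore a vector $v=Vx$ with $Xv=Xw$ and
\[
f_\ell(v)\le2^{10}K^3q\sqrt{\epsilon m\ell}\le\frac{\ell q}{4K}.
\]
This $v$ is orthogonal to $y$ and to $w$, so in particular $v\ne w$. By \eqref{eq:expensive} and \eqref{eq:derivative}, the feasible point $w+\theta(v-w)$ has penalty at most $f_0(w)$. Thus $S$ does not recover $w$.
\end{proof}

\section{The Product Construction}\label{sec:construction}

Fix $A$ from Lemma~\ref{lem:expander}, let $L=AA^T$, and let $0<\epsilon\le1$. Our parameter space is
\[
\cV=\RR^{2N\times2N}\oplus\RR^{N\times N}\oplus\RR^{N\times N},
\]
which has dimension $6N^2$. Define a symmetric matrix $\Sigma_0$ by its quadratic form at $w=(M,P,Q)$:
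\begin{equation}\label{eq:form}
w^T\Sigma_0w=\|AM-PA\|_2^2+\|MA^T-A^TQ\|_2^2+\epsilon\big(\|M\|_2^2-\ip PQ\big)+2\epsilon^2\|w\|_2^2 .
\end{equation}
For $H\in\RR^{N\times N}$, let
\[
\rho(H)=(A^THA,\ LH,\ HL).
\]
The \emph{relations} are the vectors $\rho_{ab}=\rho(e_ae_b^T)$ for $a,b\in[N]$. Each has nonnegative integer entries summing to $8D^2$, and each coordinate of $\cV$ lies in the support of $O(1)$ relations. Finally, let
\[
\cZ=\{(Z,0,0):AZ=0,\ ZA^T=0\}.
\]

\begin{lemma}[Three scales]\label{lem:scales}\
\begin{enumerate}
\item[(a)] $\Sigma_0$ is $O(1)$-sparse, and $\epsilon^2I\preceq\Sigma_0\preceq CI$.
\item[(b)] $\dim\cZ=N^2$, and $\|z\|_{\Sigma_0}\ge\sqrt\epsilon\,\|z\|_2$ for all $z\in\cZ$.
\item[(c)] $\|\rho(H)\|_{\Sigma_0}\le C\epsilon\|H\|_2$ for all $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $U=AM-PA$ and $W=MA^T-A^TQ$. Each entry of $U$ or $W$ involves $3D$ variables, and each variable occurs in $2D$ such entries. This gives the sparsity and the upper bound.

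For the lower bound, let $A^+=A^TL^{-1}$. Then $AA^+=I$ and $\|A^+\|_{\rm op}\le1$, and $\Pi=A^+A$ is an orthogonal projection. Substituting $P=(AM-U)A^+$ and $Q=(A^+)^T(MA^T-W)$ gives
\begin{align*}
\ip PQ&=\ip{\Pi M\Pi}M-\ip{\Pi MA^+}W-\ip{A^+U\Pi}M+\ip{A^+UA^+}W\\
&\le\|M\|_2^2+\|M\|_2\|W\|_2+\|M\|_2\|U\|_2+\|U\|_2\|W\|_2 .
\end{align*}
By AM--GM and $\epsilon\le1$,
\[
\epsilon\big(\ip PQ-\|M\|_2^2\big)\le\|U\|_2^2+\|W\|_2^2+\epsilon^2\|M\|_2^2 .
\]
So \eqref{eq:form} is at least $\epsilon^2\|w\|_2^2$.

(b) We have $\cZ\cong\ker A\otimes\ker A$ and $\dim\ker A=N$. On $\cZ$, the form equals $(\epsilon+2\epsilon^2)\|z\|_2^2$.

(c) At $w=\rho(H)$ we have $U=0$, $W=0$ and $\|M\|_2^2=\tr(H^TLHL)=\ip PQ$. Only the last term of \eqref{eq:form} remains, and $\|\rho(H)\|_2\le C\|H\|_2$.
\end{proof}

\section{Density under Erasures}\label{sec:erasures}

In this section we prove that a vector which correlates with $\cZ$ must either violate the relations or have large $\ell_1$ norm. Erasing some relations costs only a proportional number of dimensions of $\cZ$.

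\begin{theorem}\label{thm:density}
There are constants $C,\gamma>0$ such that the following holds for large $N$. For every $\cE_0\subseteq[N]^2$ there is a set $\cF\subseteq[2N]^2$, with $|\cF|\le C|\cE_0|$, such that
\[
|\ip sz|\le C\|z\|_2\Big(\sum_{(a,b)\notin\cE_0}|\ip s{\rho_{ab}}|+N^{-\gamma}\|s\|_1\Big)
\]
for all $s\in\cV$ and all $z=(Z,0,0)\in\cZ$ with $Z$ vanishing on $\cF$.
\end{theorem}

The proof applies one lemma to three different products, so we work with arbitrary $B_1,B_2\in\{A,A^T\}$. For $\nu=1,2$, let $B_\nu$ have row set $R_\nu$, column set $U_\nu$, and $D_\nu\in\{D,2D\}$ ones per column. Write $\Gamma_\nu=\Gamma_{B_\nu}$. We study the map
\[
(x,y)\mapsto B_1x+yB_2^T,\qquad x\in\RR^{U_1\times R_2},\quad y\in\RR^{R_1\times U_2}.
\]
Its value is unchanged if $(x,y)$ is replaced by $(x-hB_2^T,\ y+B_1h)$, for any $h\in\RR^{U_1\times U_2}$.

Call the elements of $R_1\times R_2$ \emph{cells}. The entry $x_{ib}$ contributes to the cells of the \emph{vertical bar} $\Gamma_1(i)\times\{b\}$. The entry $y_{aj}$ contributes to the \emph{horizontal bar} $\{a\}\times\Gamma_2(j)$. We identify these bars with the indices $(i,b)$ and $(a,j)$.

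\subsection{Closing the erased set}

Given a set $\cE$ of cells, call a cell or a bar \emph{dead} if it is contained in $\cE$, and \emph{live} otherwise. A bar has at least $D$ cells, and a cell lies in at most $2D$ bars of each direction. So there are at most $2|\cE|$ dead bars of each direction.

Call $\cE$ \emph{closed} if every live vertical bar has at most $31\%$ of its cells in $\cE$, and every live horizontal bar has at most $91\%$. The thresholds are unequal on purpose. Lemma~\ref{lem:closure} needs their sum to exceed one, and Lemma~\ref{lem:clean} needs one of them to be below one half.

\begin{lemma}\label{lem:closure}
Every set $\cE_0$ of cells is contained in a closed set of size at most $C|\cE_0|$.
\end{lemma}

\begin{proof}
We begin with a one-dimensional statement. Every $Y\subseteq R_\nu$ lies in a set $\bar Y$, of size at most $C|Y|$, such that each $\Gamma_\nu(i)$ either lies in $\bar Y$ or has less than $1\%$ of its elements there. To see this, start from $Y$ and repeatedly add a set $\Gamma_\nu(i)$ that violates the condition. After $j\le\zeta N$ steps, expansion gives $(D_\nu-2)j\le|Y|+0.99D_\nu j$, and so $j\le|Y|$. Either the process stops at a set of size at most $(2D+1)|Y|$, or $|Y|\ge\lfloor\zeta N\rfloor$ and we take $\bar Y=R_\nu$.

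Now start from $\cE'=\cE_0$ and \emph{fill} bars one at a time, adding their cells to $\cE'$. Call a line $R_1\times\{b\}$ or $\{a\}\times R_2$ \emph{saturated} once it contains $\lfloor\zeta N\rfloor$ filled bars. An unfilled bar in an unsaturated line may be filled if it is vertical with at least $30\%$ of its cells in $\cE'$, or horizontal with at least $90\%$. Continue until no bar qualifies.

Let $n_1$ and $n_2$ be the total lengths of the filled vertical and horizontal bars. Then
\[
|\cE'|\le|\cE_0|+0.7n_1+0.1n_2 .
\]
Expansion within each line gives $|\cE'|\ge0.998\max(n_1,n_2)$. Hence $|\cE'|\le6|\cE_0|$. The sets $Y_1\subseteq R_1$ and $Y_2\subseteq R_2$ that index the saturated lines therefore have size $O(|\cE_0|/N)$. So the set
\[
\cE=\cE'\cup(\bar Y_1\times R_2)\cup(R_1\times\bar Y_2)
\]
has size $O(|\cE_0|)$.

Consider a vertical bar $(i,b)$ not contained in $\cE$. It is unfilled and $b\notin\bar Y_2$, so less than $30\%$ of it lies in $\cE'$, and none of it lies in $R_1\times\bar Y_2$. Also $\Gamma_1(i)\not\subseteq\bar Y_1$, so less than $1\%$ of it lies in $\bar Y_1\times R_2$. The same argument applies to horizontal bars. Thus $\cE$ is closed.
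\end{proof}

\subsection{Minimal representatives are spread out}

Fix a closed set $\cE$. For an array indexed by cells or by bars, a superscript $\circ$ means that its dead entries are set to zero.

\begin{lemma}\label{lem:clean}
There is an integer constant $p\ge1$ with the following property. Let $\sigma=B_1x+yB_2^T$. Then there is $h$ such that $u=(x-hB_2^T)^\circ$ and $v=(y+B_1h)^\circ$ satisfy
\[
\|u\|_1+\|v\|_1+\|h\|_1\le\|x\|_1+\|y\|_1
\]
and, for every integer $\tau\ge2$ with $\tau^p\le\zeta N$,
\[
\|u\|_{(\tau)}+\|v\|_{(\tau)}\le\|\sigma^\circ\|_{(\tau^p)}+\tau^{-1}(\|x\|_1+\|y\|_1).
\]
\end{lemma}

\begin{proof}
Choose $h$ to minimize $\|u\|_1+\|v\|_1+\|h\|_1$. Comparing with $h=0$ gives the first inequality.

For a pair $I=(I_1,I_2)$ with $I_\nu\subseteq U_\nu$, define
\[
\mu(I)=\sum_{i\in I_1,\ b\in\Gamma_2(I_2)}|u_{ib}|+\sum_{a\in\Gamma_1(I_1),\ j\in I_2}|v_{aj}| .
\]
Let $I_\nu^+=\{i:\Gamma_\nu(i)\cap\Gamma_\nu(I_\nu)\ne\emptyset\}$. This set contains $I_\nu$ and has size at most $2D^2|I_\nu|$. We claim that if both sets $I_\nu^{++}$ have size at most $\zeta N$, then
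\begin{equation}\label{eq:step}
\mu(I)\le\tfrac1{10}\big\|\sigma^\circ_{\Gamma_1(I_1^+)\times\Gamma_2(I_2^+)}\big\|_1+\tfrac15\mu(I^{++}).
\end{equation}

\paragraph{Splitting into blocks.} By expansion and Hall's theorem, we can partition $\Gamma_1(I_1^{++})$ into sets $O_i\subseteq\Gamma_1(i)$, for $i\in I_1^{++}$, with $|\Gamma_1(i)\setminus O_i|\le2$. Partition $\Gamma_2(I_2^{++})$ into sets $O'_j$ in the same way. For $(i,j)\in I_1^+\times I_2^+$, put
\[
\mu_{ij}=\sum_{b\in O_j'}|u_{ib}|+\sum_{a\in O_i}|v_{aj}|,\qquad
T_{ij}=\sum_{(a,b)\in(O_i\times O_j')\setminus\cE}|u_{ib}+v_{aj}| .
\]
Every $a\in\Gamma_1(I_1)$ lies in $O_i$ for some $i\in I_1^+$, and likewise in the second factor. Hence $\mu(I)\le\sum\mu_{ij}$.

All bars through a live cell $(a,b)$ are live, so
\[
\sigma_{ab}=\sum_{i':\,a\in\Gamma_1(i')}u_{i'b}+\sum_{j':\,b\in\Gamma_2(j')}v_{aj'} .
\]
Suppose $(a,b)\in O_i\times O_j'$ with $(i,j)\in I_1^+\times I_2^+$. A term with $i'\ne i$ has $i'\in I_1^{++}$ and $a\in\Gamma_1(i')\setminus O_{i'}$. Each entry $u_{i'b}$ therefore occurs as such a term for at most two cells. The same holds for $v$. Since the blocks $O_i\times O'_j$ are disjoint,
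\[
\sum T_{ij}\le\big\|\sigma^\circ_{\Gamma_1(I_1^+)\times\Gamma_2(I_2^+)}\big\|_1+2\mu(I^{++}).
\]
To prove \eqref{eq:step}, it remains to show that $\mu_{ij}\le T_{ij}/10$.

\paragraph{One block.} Fix $(i,j)$ and write $T=T_{ij}$. Call $b\in O_j'$ live if the bar $(i,b)$ is live, and call $a\in O_i$ live if the bar $(a,j)$ is live. Since $\cE$ is closed, within the block:
\begin{itemize}
\item each live $b$ has at least $0.69D_1-2\ge\frac23D_1$ live cells $(a,b)$;
\item each live $a$ has at least $0.09D_2-2\ge\frac1{12}D_2$ live cells $(a,b)$.
\end{itemize}
If the block has no live cell, it follows that $\mu_{ij}=0$. Otherwise, let $T_b$ be the part of $T$ with second index $b$. Choose a live $b_0$ minimizing $T_{b_0}$, and set $\theta=u_{ib_0}$.

For each live $b$, there are at least $D_1/3$ indices $a\in O_i$ with both $(a,b)$ and $(a,b_0)$ live. Thus $\frac13D_1|u_{ib}-\theta|\le T_b+T_{b_0}\le2T_b$, and
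\[
\sum_{b\text{ live}}|u_{ib}-\theta|\le6T/D_1 .
\]
Next, sum the inequality $|v_{aj}+\theta|\le|u_{ib}+v_{aj}|+|u_{ib}-\theta|$ over the live cells of the block. This gives $\frac1{12}D_2\sum_{a\text{ live}}|v_{aj}+\theta|\le7T$. Altogether,
\[
\Delta:=\sum_{b\text{ live}}|u_{ib}-\theta|+\sum_{a\text{ live}}|v_{aj}+\theta|\le\frac{90T}D=0.09\,T .
\]

Adding $\theta$ to $h_{ij}$ subtracts $\theta$ from the live entries $u_{ib}$ with $b\in\Gamma_2(j)$. It also adds $\theta$ to the live entries $v_{aj}$ with $a\in\Gamma_1(i)$. At most four of these entries lie outside the block, and $\|h\|_1$ grows by at most $|\theta|$. By minimality of $h$,
\[
\mu_{ij}\le\Delta+5|\theta| .
\]
There are at least $\frac23D$ live indices $a$, so $\frac23D|\theta|\le\mu_{ij}+\Delta$. Therefore $\mu_{ij}\le1.02\Delta\le T/10$. This proves \eqref{eq:step}.

\paragraph{Iteration.} Choose $I$ with $|I_\nu|\le2\tau$ so that $\mu(I)$ counts the $\tau$ largest entries of $u$ and the $\tau$ largest entries of $v$. Apply \eqref{eq:step} $\lceil\log_2\tau\rceil$ times. Sizes grow by a constant factor at each step. So for a suitable constant $p$, all index sets and rectangles of cells that arise have size at most $\tau^p$. We obtain
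\[
\mu(I)\le\tfrac18\|\sigma^\circ\|_{(\tau^p)}+\tau^{-1}(\|u\|_1+\|v\|_1),
\]
which gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We first define three closed sets, using Lemma~\ref{lem:closure}.
\begin{itemize}
\item For $(B_1,B_2)=(A,A)$, let $\cE\subseteq[N]\times[N]$ be closed and contain $\cE_0$.
\item For $(A^T,A)$, let $\cE_1\subseteq[2N]\times[N]$ be closed and contain the indices of the dead vertical bars of $\cE$.
\item For $(A,A^T)$, let $\cE_2\subseteq[N]\times[2N]$ be closed and contain the indices of the dead horizontal bars of $\cE$.
\end{itemize}
Let $\cF\subseteq[2N]^2$ consist of the indices of the dead horizontal bars of $\cE_1$ and of the dead vertical bars of $\cE_2$. Then $\cF$ depends only on $\cE_0$, and $|\cF|\le C|\cE_0|$.

Let $s=(M,P,Q)$, and let $\sigma_{ab}=\ip s{\rho_{ab}}$. By the definition of $\rho$,
\[
\sigma=AMA^T+LP+QL=A\,(MA^T+A^TP)+(QA)\,A^T .
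\]
Put $\tau=\lfloor(\zeta N)^{1/p^2}\rfloor$ and $\delta=\sum_{(a,b)\notin\cE_0}|\sigma_{ab}|+\tau^{-1/2}\|s\|_1$.

Apply Lemma~\ref{lem:clean} to $(A,A)$ and $\cE$, with $x=MA^T+A^TP$ and $y=QA$, at scale $\tau^p$. It gives $h$, with $\|h\|_1\le C\|s\|_1$, such that the arrays
\[
\sigma_1=x-hA^T=A^TP+(M-h)A^T,\qquad\sigma_2=y+Ah=Ah+QA
\]
have $\|\cdot\|_{(\tau^p)}$ at most $C\delta$ outside $\cE_1$ and $\cE_2$ respectively.

Both arrays again have the form required by the lemma. Apply it at scale $\tau$ to $(A^T,A)$ and $\cE_1$, with $(x,y)=(P,M-h)$. Apply it also at scale $\tau$ to $(A,A^T)$ and $\cE_2$, with $(x,y)=(h,Q)$. We obtain $h_1$ and $h_2$ such that, outside $\cF$, each of
\[
M_1=M-h+A^Th_1,\qquad M_2=h-h_2A
\]
has $\|\cdot\|_{(\tau)}$ at most $C\delta$ and $\|\cdot\|_1$ at most $C\|s\|_1$. By \eqref{eq:tail}, each has $\|\cdot\|_2$ at most $C\delta$ outside $\cF$.

Finally, $M=M_1+M_2-A^Th_1+h_2A$. The last two terms are orthogonal to $Z$, because $AZ=0$ and $ZA^T=0$. Since $Z$ vanishes on $\cF$,
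\[
|\ip sz|=|\ip{M_1+M_2}Z|\le C\delta\|z\|_2 .
\]
This proves the theorem with $\gamma=1/(2p^2)$.
\end{proof}

\section{Completing the Lower Bound}\label{sec:final}

The relations already have constant sparsity. To reach sparsity three, we add covariates that record their partial sums.

Let $\Lambda=8D^2$, and write $\rho_{ab}=\sum_{i=1}^\Lambda e_{x(a,b,i)}$ as a sum of coordinate vectors, with repetition. Let $W\sim N(0,\Sigma_0)$, and let $G_{abi}$ be independent standard Gaussians. Define
\[
W'_{ab0}=0,\qquad W'_{abi}=W'_{ab,i-1}+W_{x(a,b,i)}+\epsilon G_{abi}\quad(1\le i\le\Lambda).
\]
Given $n$, take the largest $N$ with $(\Lambda+6)N^2\le n$. Our covariate vector consists of $W$, the $W'_{abi}$ with $i\ge1$, and enough independent standard Gaussians to reach dimension $n$. Let $\Sigma$ be its covariance.

The linear map $(W,\epsilon G)\mapsto(W,W')$ and its inverse have $O(1)$ nonzero entries in each row and column, each of size $O(1)$. By Lemma~\ref{lem:scales}(a), there are absolute constants $d_0$ and $C_0\ge1$ such that $\Sigma$ is $d_0$-sparse with condition number at most $C_0\epsilon^{-2}$.

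Let $e'_{abi}$ be the coordinate vector of $W'_{abi}$, with $e'_{ab0}=0$. The set $\Phi$ consists of $e_x$ for each coordinate $x$ of $\cV$, together with the following $\Lambda+1$ tests for each $(a,b)$:
\begin{equation}\label{eq:tests}
\epsilon^{-1}\big(e_{x(a,b,i)}+e'_{ab,i-1}-e'_{abi}\big)\quad(1\le i\le\Lambda),\qquad\epsilon^{-1}e'_{ab\Lambda}.
\end{equation}
All tests are $3$-sparse, and the tests in \eqref{eq:tests} sum to $\rho_{ab}/\epsilon$. We have $|\Phi|=(\Lambda+7)N^2\ge n/2$ for large $n$.

\begin{lemma}\label{lem:hard}
If $N$ is large and $N^{-\gamma}\le\epsilon\le1$, then $\Phi$ is $(\epsilon,K)$-hard for $\Sigma$, for an absolute constant $K$.
\end{lemma}

\begin{proof}
The inner products of the three kinds of tests with the covariate vector are
\[
W_x,\qquad-G_{abi},\qquad\epsilon^{-1}\ip{\rho_{ab}}W+\sum_iG_{abi}.
\]
By Lemma~\ref{lem:scales}(a) and (c), each of these three families has a covariance matrix of operator norm $O(1)$. This gives (H1).

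For (H2), fix $\Psi$, and let $\mathcal C$ be the set of coordinates $x$ of $\cV$ with $e_x\in\Psi$. Let $\cE_0$ consist of the pairs $(a,b)$ for which $\supp(\rho_{ab})$ meets $\mathcal C$, or one of the tests \eqref{eq:tests} lies in $\Psi$. Then $|\cE_0|\le C|\Psi|$. Take $\cF$ from Theorem~\ref{thm:density}. Let $E$ consist of the vectors in $\cZ$ that vanish on $\cF\cup\mathcal C$, extended by zeros to $\RR^n$. For large $K$,
\[
\dim E\ge N^2-C|\Psi|\ge N^2/2\ge|\Phi|/K .
\]

Given $s\in\RR^n$, restrict it to $\cV$ and set its entries in $\mathcal C$ to zero. This changes neither $\ip sz$ for $z\in E$, nor $\ip s{\rho_{ab}}$ for $(a,b)\notin\cE_0$. Theorem~\ref{thm:density} gives
\[
|\ip sz|\le C\|z\|_2\Big(\sum_{(a,b)\notin\cE_0}|\ip s{\rho_{ab}}|+\epsilon\sum_{e_x\in\Phi\setminus\Psi}|s_x|\Big)\le C\epsilon\|z\|_2\sum_{\varphi\in\Phi\setminus\Psi}|\ip s\varphi| .
\]
By Lemma~\ref{lem:scales}(b), $\|z\|_2\le\epsilon^{-1/2}\|z\|_\Sigma$, and (H2) follows.
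\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\epsilon=\sqrt{C_0/\kappa}$, so that $\Sigma$ has condition number at most $\kappa$. For suitable constants, the assumption $C\le\kappa\le n^c$ ensures that $N$ is large and that $N^{-\gamma}\le\epsilon\le c_K$. Let $\ell=\lfloor k/3\rfloor$. Then $k/5\le\ell\le\epsilon n/3\le\epsilon|\Phi|$. By Lemma~\ref{lem:hard}, Theorem~\ref{thm:framework} applies. Its signal is $k$-sparse, and $\ell/\epsilon=\Omega(k\sqrt\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
Apply (H2) with $\Psi=\emptyset$, and let the columns of $V$ be a basis of $E$ with $V^T\Sigma V=I$. A column $s$ of $B$ is orthogonal to all but $O(\tau)$ tests. By Cauchy--Schwarz, $\|V^Ts\|_2^2\le C\epsilon\tau\sum_\varphi\ip s\varphi^2$. Summing over the columns and using (H1),
\[
\frac{|\Phi|}K\le\tr(V^TBB^TV)\le C\epsilon\tau\sum_\varphi\|B^T\varphi\|_2^2\le C\epsilon\tau\lambda K^2|\Phi| .
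\]
Hence $\lambda\tau=\Omega(1/\epsilon)=\Omega(\sqrt\kappa)$.
\end{proof}

\section{Discussion}

For covariances with a sufficiently large constant number of nonzero entries per row, and in the parameter range of Theorem~\ref{thm:main}, the worst-case sample complexity of the optimally preconditioned Lasso is $k\sqrt\kappa$ up to a factor $O(\log n)$. Removing the dependence on $\kappa$ takes $2^{\Theta(k)}$ preconditioners.

Three quantitative questions remain. We do not know whether the logarithm is needed, whether the list size must grow as $d^{\Omega(k)}$ when $d$ grows, or how large the exponent of $n$ can be at constant sparsity. It would also be interesting to know whether an algorithm of a different kind solves every sparse-covariance instance in polynomial time from $\mathrm{poly}(d,k,\log n)$ samples. Our results do not rule this out, but by Corollary~\ref{cor:factor} such an algorithm cannot rely on approximating $\Sigma$ spectrally by a moving average.

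\end{document}
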